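# Lower Bounds for the Byrd–Gilbert–Nocedal Interior Point Method with Exact Hessians and Arbitrary Trust Region Radii

Claude

*Autonomous unpublished manuscript*

**Abstract:** The interior point method of Byrd, Gilbert and Nocedal uses one trust region radius to limit both the step in the variables and the relative change in the slacks. We determine the worst-case cost of this choice, measuring optimality by the natural KKT residual. We consider the primal method with a Euclidean trust region, exact Hessians and exact subproblem solutions. For each small $\epsilon$ we give an analytic problem in four variables on which the method needs $\Omega(\epsilon^{-4})$ steps to reach residual $\epsilon$, for all radii and all nonincreasing barrier parameters in $(0,1]$. The derivative bounds and the linear independence constraint qualification hold uniformly in $\epsilon$. With only three simple bounds and a Lipschitz Hessian, $\Omega(\epsilon^{-3})$ steps are needed if the dimension may grow. Both exponents are sharp under boundedness and uniform regularity assumptions. Under the same assumptions, weighting the slacks by the square root of the barrier parameter, with a correspondingly scaled stopping test, gives $O(\epsilon^{-2})$.

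**Key-words:** Affine scaling, interior point method, lower bound, nonlinear programming, trust region method, worst-case complexity.

## 1 Introduction

Trust regions allow an optimization method to use exact second derivatives on nonconvex problems. Affine scaling keeps the iterates of an interior method away from the boundary. A single ellipsoid is often used for both purposes, so a radius that must be small because the functions are nonlinear also slows down the slack variables. One may hope to avoid this by using exact Hessians, or by choosing the radii and barrier parameters well.

In this paper we show that, for the method of Byrd, Gilbert and Nocedal [2], these measures do not suffice even in combination. The method solves

$$\min f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$, by applying SQP steps to the barrier problems

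$$\min\ f(x)-\mu\sum_{i=1}^m\ln s_i\quad\text{subject to}\quad g(x)+s=0. \tag{1.2}$$

Its trust region has the form

$$\|(d_x,\ \delta S^{-1}d_s)\|\le\Delta,\qquad \delta=\max(\beta,\Delta), \tag{1.3}$$

where $S=\operatorname{diag}(s)$ and $\beta>0$ is a constant. Global convergence is proved in [2], without a rate. The final section of that paper leaves the shape of the trust region open and suggests that it may pay to treat $x$ and $s$ separately.

We measure progress by the natural residual of the KKT conditions,

$$R(x)=\inf_{\lambda\in\mathbf R^m}\max\Big\{\|\nabla f(x)+A(x)\lambda\|,\ \|\min(\lambda,-g(x))\|_\infty\Big\}, \tag{1.4}$$

where the columns of $A$ are the constraint gradients. A lower bound on $R$ applies to every multiplier estimate. For nonnegativity constraints $R$ is at most the norm of the projected gradient step, which the gradient projection method reduces below $\epsilon$ in $O(\epsilon^{-2})$ iterations.

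Our lower bounds concern runs with exact Hessians and exact subproblem solutions. The problem is fixed before the run, and the radii and the nonincreasing barrier parameters may be chosen with full knowledge of it.

1. On an analytic problem with four variables and six constraints, every such run needs $\Omega(\epsilon^{-4})$ steps to reach $R\le\epsilon$. On a single problem of this kind, every such run has $R(x_k)\ge \text{const}\cdot k^{-1/4}/\ln k$ for all $k\ge2$ (Theorem 4.1).
2. With three simple bounds, an $\alpha$-Hölder Hessian and sufficiently many variables, every such run needs $\Omega(\epsilon^{-2(2+\alpha)/(1+\alpha)})$ steps (Theorem 4.4). For a Lipschitz Hessian this is $\Omega(\epsilon^{-3})$, which is worse than gradient projection.
3. Under Assumptions 2.2 below, which the examples satisfy, suitable radii and barrier parameters attain both exponents. If $\beta$ is replaced by $\sqrt\mu$ and the stopping test is scaled accordingly, the bound becomes $O(\epsilon^{-2})$ (Theorems 5.1 and 5.3).

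The algorithm is described in §2. In §3 we construct a moving target that the slacks cannot follow. The lower bounds are derived in §4 and the upper bounds in §5.

### 1.1 Earlier complexity results

Without constraints, the optimal dimension-free orders are $\epsilon^{-2}$ for Lipschitz gradients and $\epsilon^{-3/2}$ for Lipschitz Hessians. See Cartis, Gould and Toint [5] for examples for particular methods, Carmon, Duchi, Hinder and Sidford [4] for general lower bounds, and [17] for recent lower bounds on adaptive trust region methods. Our exponents 4 and 3 are twice these. The example of Wächter and Biegler [15] concerns a different difficulty, the false convergence of line search interior methods.

Upper bounds for nonconvex interior methods have been given by Bian, Chen and Ye [1], Haeser, Liu and Ye [8], O'Neill and Wright [12], Hinder and Ye [9], and Su et al. [14]. Unconstrained rates are obtained by other means in [18], for a KKT residual defined there. The bounds for interior methods are stated in terms of scaled gradients or complementarity products; Xie and Wright [16] compare several such definitions.

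A complementarity product of size $\epsilon$ guarantees only $R=O(\sqrt\epsilon)$. Thus the orders $\epsilon^{-2}$ and $\epsilon^{-3/2}$ of [8] become $\epsilon^{-4}$ and $\epsilon^{-3}$ when translated to (1.4). We show that for the trust region (1.3) this loss really occurs. We know of no published lower bound for the method of [2] that exceeds the unconstrained orders.

Several ingredients are classical. The first example uses the Maratos effect [10]. The second uses the hard case of the trust region problem [11] and the slow removal of weak negative curvature studied in [6]. The change of variables in §3 comes from the method of averaging [13]. The choice $\beta=\sqrt\mu$ measures slack steps in the metric of the barrier Hessian, an idea found in Conn, Gould, Orban and Toint [7].

**Notation.** The norm $\|\cdot\|$ is Euclidean, $e$ is a vector of ones, and $c=g(x)+s$. The subscripts $i,j$ denote components, and $k$ counts accepted steps. When discussing one step we omit $k$ and mark the new iterate by a superscript $+$.

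## 2 Algorithm for the Barrier Problem

We recall Algorithm I of the report [2], with the Euclidean norm and with the horizontal subproblem in the form (2.26) of that report. The parameters are $\xi,\eta,\rho,\tau\in(0,1)$, the weight $\beta>0$, and an initial penalty parameter $\nu_{-1}>0$. The merit function and the model of the barrier objective are

$$\phi(x,s)=f(x)-\mu\sum_i\ln s_i+\nu\|g(x)+s\|,$$

$$q(d)=\nabla f^\top d_x+\tfrac12d_x^\top Bd_x-\mu e^\top S^{-1}d_s+\tfrac12\mu\|S^{-1}d_s\|^2 .$$

**Algorithm I** (one iteration, with exact subproblem solutions).

1. Compute a vertical step $v$ that solves
$$\min\ \|c+A^\top v_x+v_s\|\quad\text{s.t.}\quad\|(v_x,\tilde\delta S^{-1}v_s)\|\le\xi\Delta, \tag{2.1}$$
where $\tilde\delta=\max(\beta,\xi\Delta)$. Among the solutions take the one minimizing $\|(v_x,S^{-1}v_s)\|$. Set $\mathrm{vpred}=\|c\|-\|c+A^\top v_x+v_s\|$.

2. Choose $\hat\Delta$ with $\Delta-\|(v_x,\tilde\delta S^{-1}v_s)\|\le\hat\Delta\le\Delta$. Compute a horizontal step $h$ that is a global solution of
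$$\min\ q(v+h)\quad\text{s.t.}\quad A^\top h_x+h_s=0,\quad\|(h_x,\delta S^{-1}h_s)\|\le\hat\Delta. \tag{2.2}$$
Set $d=v+h$, $\mathrm{hpred}=q(v)-q(d)\ge0$, and
$$\mathrm{pred}=\nu\,\mathrm{vpred}+\mathrm{hpred}-q(v). \tag{2.3}$$

3. If $\mathrm{pred}\ge\rho\nu\,\mathrm{vpred}$, keep $\nu$. Otherwise replace it by the larger of $1.5\nu$ and the least value for which this inequality holds.

4. Accept $d$ if $d_s\ge-\tau s$ and the step reduces $\phi$ by at least $\eta\,\mathrm{pred}$. Otherwise reduce $\Delta$ and return to step 1.

5. Set $x^+=x+d_x$ and $s^+=\max(s+d_s,-g(x^+))$.

The selection in step 1 enforces the range space condition of [2]. The trust regions imply $\|S^{-1}v_s\|\le1$ and $\|S^{-1}h_s\|\le1$. The maximum in step 5 does not increase $\phi$, and it gives

$$c^+=\max\big(0,\ g(x+d_x)+s+d_s\big). \tag{2.4}$$

Eliminating $h_s$ turns (2.2) into an ellipsoidal trust region problem. By [11], a global solution has a multiplier $\omega\ge0$ that vanishes unless the constraint is active. Moreover, the reduced Hessian plus $\omega$ times the matrix of the ellipsoid is positive semidefinite. When $c=0$ we have $v=0$ and $\hat\Delta=\Delta$, and these conditions give

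$$\mathrm{pred}\ge\tfrac12\omega\Delta^2. \tag{2.5}$$

**Definition 2.1.** An *exact run* is a sequence of accepted steps of Algorithm I, starting from $s_0=-g(x_0)>0$, with arbitrary radii $\Delta_k>0$ and arbitrary barrier parameters $1\ge\mu_0\ge\mu_1\ge\dots>0$. The matrix $B_k$ is the Hessian of $f+\lambda_k^\top g$ at $x_k$, where $\lambda_k$ is either $\mu_kS_k^{-1}e$ or the minimizer of $\|(\nabla f_k+A_k\lambda,\ S_k\lambda-\mu_ke)\|$. When $\mu$ changes, $\nu$ may be kept or reset to $\nu_{-1}$.

These are the two multiplier estimates mentioned in [2]. The definition covers the overall algorithm of [2, §5] with any stopping tolerances and an initial barrier parameter at most 1. Rejected steps are not counted.

**Assumptions 2.2.** There is a constant $M\ge1$ for which the following hold.

(a) On an open convex set $X$ containing the iterates and trial points, $\nabla f$ and $A$ are $M$-Lipschitz and $f\ge f(x_0)-M$.

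(b) The norms of $\nabla f_k$, $g_k$, $A_k$, $B_k$ and $s_k$ are at most $M$, and $s_0\ge e/M$.

(c) The smallest singular value of $(A_k^\top\ \ S_k)$ is at least $1/M$.

This is a quantitative form of the setting in which [2, Theorem 4.10] proves that stationarity is reached.

## 3 A Moving Target

For $i=1,2,3$ let

$$r_i(t)=\cos(t+2\pi i/3),\qquad b_i(t)=5+r_i(t).$$

At every $t$, some $r_i(t)$ is at least $1/2$ and another is at most $-1/2$. Let $a$ be a large constant. A *profile* is a smooth function $\sigma:\mathbf R\to(0,1/a]$ such that

$$|\sigma'|\le\sigma/a^2,\qquad|\sigma''|\le\sigma/a^2,\qquad a\int_{\mathbf R}\sigma^2\le1. \tag{3.1}$$

We shall use

$$\sigma_1(t)=\frac{\bar\sigma}{\sqrt{1+(\pi a\bar\sigma^2t)^2}},\qquad \sigma_2(t)=\frac1{\sqrt T\,\ln T},\quad T=\sqrt{T_0^2+t^2}. \tag{3.2}$$

For given $a$, these are profiles when $\bar\sigma$ is small and $T_0$ is large. For $y\in\mathbf R^3$ define

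$$F(t,y)=-a\int_0^t\sigma^2+\tfrac12\|y-\sigma(t)b(t)\|^2 .$$

The minimizer in $y$ travels around a circle, at distance of order $\sigma$ from the boundary of the orthant. We will show that the trust region lets $t$ advance about $a$ times faster than $\ln y_i$ can change. As a result $y$ stays near the diagonal and never meets the minimizer.

In §§3 and 4, the constants in $O(\cdot)$ may depend on the parameters of the algorithm. They do not depend on $a$, the profile, the run or $k$. The value of $a$ is fixed last.

Differentiation and (3.1) show that $F_t$, $F_{tt}$ and $F_{ty}$ are $O(\sigma)$ for bounded $y$, and that

$$F_t=-a\sigma^2+O(\sigma^2),\qquad F_{tt}=O(\sigma^2)\qquad\text{when }y=O(\sigma). \tag{3.3}$$

In both examples of §4, $f$ is $F$ plus a function of the remaining variables, if there are any. The constraints are $-y\le0$ and possibly others that do not involve $y$. The run starts at $t=0$, $y=e$.

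The slacks of the bounds then always equal $y$, and the vertical step does not move $y$. Indeed, setting the corresponding components of $v$ to zero keeps $v$ feasible for (2.1), does not increase the objective, and shortens $v$.

At the current iterate put

$$Y=\frac y\sigma,\qquad\bar\mu=\frac\mu{\sigma^2},\qquad\Lambda=\frac{\omega\delta^2}{\sigma^2},\qquad\tilde b=b+\frac{(\sigma b)'}{\sigma}\,d_t=b+O(|d_t|).$$

Stationarity of (2.2) with respect to the $i$th component of $h_y=d_y$ reads

$$\Big(1+\omega+\frac{\mu+\omega\delta^2}{y_i^2}\Big)(d_y)_i=\sigma\tilde b_i-y_i+\frac\mu{y_i}.$$

Thus $y_i^+=y_i(1+u_i)$, where $-\tau\le u_i\le1$ and

$$u_i=\frac{\bar\mu+\tilde b_iY_i-Y_i^2}{(1+\omega)Y_i^2+\bar\mu+\Lambda}. \tag{3.4}$$

The following conditions say, roughly, that near the boundary $t$ advances by $a\beta^2/\Lambda$ in each step, up to summable errors. They will be verified for each example.

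**Conditions 3.1.** There are numbers $E_k\ge0$ with $\sum_kE_k=O(1)$ such that each step satisfies the following.

(a) $y\le10e$ and $d_t=O(1)$.

(b) Let $L$ be any fixed constant and let $a$ be sufficiently large. If $Y\le Le$ and $\bar\mu\le L$, then $\omega>0$, and $p=a\beta^2/\Lambda$ satisfies

$$p=O(1),\qquad d_t=p+O(p/a+E_k),\qquad d_t^2=O(p/a+E_k),$$

with constants that may depend on $L$.

**Proposition 3.2.** *Suppose that the first $N$ steps of an exact run satisfy Conditions 3.1. If $a$ is sufficiently large, independently of $N$, then*

$$R(x_k)>\sigma(t_k)/10\qquad\text{for }0\le k\le N.$$

**Proof.** Let $\gamma=1/30$, let $C_1\ge1$ bound all $|\tilde b_i|$, and put $C_2=(1+C_1)/(1-\tau)^2$ and $\ell_{ij}=\ln(y_i/y_j)$. We prove by induction that

$$Y_i\ge3,\qquad|\ell_{ij}|\le3\gamma,\qquad\mu\le C_2y_i^2\qquad\text{for all }i,j. \tag{3.5}$$

These inequalities hold initially. The third is clearly preserved if $u_i\ge0$. If $u_i<0$, then (3.4) gives $\mu\le(1+C_1)y_i^2\le C_2(y_i^+)^2$, so it is preserved in that case too.

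Let $K$ be a large constant independent of $a$. Call a step *far* if $Y_i\ge4K/(1-\tau)$ for all $i$, and *near* otherwise. Choose a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $(-\infty,K]$ and to 0 on $[2K,\infty)$. Define

$$z_i=\ln y_i-\frac{\chi(Y_i)Y_i}{a\beta^2}\sin(t+2\pi i/3),\qquad z_{ij}=z_i-z_j=\ell_{ij}+O(1/a).$$

We claim that a step from an iterate satisfying (3.5) obeys

$$|z_{ij}^+|\le\max(|z_{ij}|,2\gamma)+O(E_k/a), \tag{3.6}$$

$$\ln Y_i^+\ge\min(\ln Y_i,\ln3.25)-O(E_k/a). \tag{3.7}$$

For large $a$ we have $z_{ij}=0$ and $Y_i\ge a$ initially. Summing the errors in (3.6) and (3.7) therefore completes the induction.

*Far steps.* Put $H=\bar\mu+\Lambda$. Then $1+u_i$ is the value at $(Y_i,\tilde b_i)$ of $P/Q$, where

$$P=\omega Y^2+H+\bar\mu+\tilde bY,\qquad Q=(1+\omega)Y^2+H,$$

and where $Y$ and $\tilde b$ temporarily denote scalars. Since $y_i\le10$, we have $\omega Y_i^2\le100\Lambda/\beta^2$. Since $u_i\ge-\tau$, we also have

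$$(1-\tau)Y_i^2\le\omega Y_i^2+2H+C_1Y_i .$$

For $K\ge C_1$ these two inequalities give $Q\le C_3H$ at each $Y_i$, with $C_3\ge1$ independent of $K$.

Consider $G(\zeta,\tilde b)=\zeta+\ln(P/Q)$, with $\zeta=\ln Y$, on the segment joining $(\ln Y_i,\tilde b_i)$ to $(\ln Y_j,\tilde b_j)$. On this segment

$$Y\ge K,\qquad Y^2\le Q\le C_3H,\qquad|\tilde b|Y\le C_1C_3H/K.$$

Hence $H/2\le P\le3Q$ for large $K$. Write $\partial G/\partial\zeta=1-D$. Direct calculation gives, for large $K$,

$$PQD=2Y^2H+2(1+\omega)Y^2\bar\mu+\tilde bY\big((1+\omega)Y^2-H\big)\ge2Y^2H-C_1YQ\ge Y^2H,$$

$$2-D=\frac{2H}Q+\frac{2\omega Y^2+\tilde bY}P\ge\frac2{C_3}-\frac{2C_1C_3}K\ge\frac1{C_3}.$$

Both $D$ and $2-D$ are thus at least $D_0=Y^2/(3C_3^2H)$. In addition,

$$0<\partial G/\partial\tilde b=Y/P\le6C_3^2D_0/K.$$

By the mean value theorem, with $D_0$ evaluated at an intermediate point,

$$|\ell_{ij}^+|\le(1-D_0)|\ell_{ij}|+12C_1C_3^2D_0/K\le\max(|\ell_{ij}|,\gamma)$$

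for large $K$. We now fix $K$ so that all these estimates hold and $\gamma(K-5)\ge6$.

By (3.1), $\sigma(t^+)\le2\sigma(t)$ for large $a$, so $Y_i^+\ge2K$. Hence $z_{ij}=\ell_{ij}$ both before and after the step, and (3.6) and (3.7) follow.

*Near steps.* By (3.5), all $Y_i$ and $\bar\mu$ are now bounded by a fixed $L$, and Condition 3.1(b) applies. Write $\mathcal E=p/a+E_k$. Since $1/\Lambda=O(1/a)$ and $\omega/\Lambda\le\sigma^2/\beta^2$, the denominator in (3.4) is $\Lambda(1+O(1/a))$. Also $u_i=O(p/a)$ and $p|d_t|=O(\mathcal E)$. Therefore

$$a\beta^2\ln(1+u_i)=p\,(\bar\mu+b_iY_i-Y_i^2)+O(\mathcal E). \tag{3.8}$$

The change in $\ln\sigma$ is at most $|d_t|/a^2$, so (3.8) also holds with $\ln(Y_i^+/Y_i)$ in place of $\ln(1+u_i)$. If $3\le Y_i\le3.5$, the coefficient of $p$ is at least $3/2$, because $b_i\ge4$, and it absorbs the error $O(p/a)$. If $Y_i>3.5$, then $Y_i^+\ge3.25$, because the change is $O(1/a)$. This proves (3.7).

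Next, $Y_i^+-Y_i=O(\mathcal E)$, and the change in $\sin(t+2\pi i/3)$ is

$$r_id_t+O(d_t^2)=pr_i+O(\mathcal E).$$

Combining these estimates with (3.8), we obtain

$$a\beta^2(z_i^+-z_i)=p\,\Gamma_i+O(\mathcal E),\qquad\Gamma_i=\bar\mu+5Y_i-Y_i^2+(1-\chi(Y_i))Y_ir_i. \tag{3.9}$$

In particular $z_{ij}$ changes by $O(1/a)$, which proves (3.6) when $|\ell_{ij}|\le\gamma$.

Otherwise we may suppose that $\ell_{ij}>\gamma$. Then $Y_i-Y_j\ge\gamma Y_j$, and $Y_j\ge Y_i/2$ by (3.5). If $Y_i\le K$, then

$$\Gamma_i-\Gamma_j=-(Y_i-Y_j)(Y_i+Y_j-5)\le-3\gamma.$$

If $Y_i>K$, then

$$\Gamma_i-\Gamma_j\le-\tfrac12\gamma Y_i(K-5)+2Y_i\le-3\gamma .$$

In both cases (3.9) gives $z_{ij}^+\le z_{ij}+O(E_k/a)$ for large $a$. Both $z_{ij}$ and $z_{ij}^+$ are positive, so (3.6) holds. This establishes (3.5).

Finally, suppose that $R(x_k)\le\sigma/10$. Since $y_i\ge3\sigma$, the complementarity term in (1.4) bounds the multipliers of $-y\le0$ in absolute value. The gradient term then gives $|Y_i-b_i|\le1/5$ for all $i$. Some $Y_i$ is therefore at least $5.3$, and some $Y_j$ is at most $4.7$. This contradicts (3.5), because $\ln(5.3/4.7)>3\gamma$. □

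## 4 Lower Bounds

By Proposition 3.2, the residual cannot become small until $t$ has travelled far enough for $\sigma(t)$ to be small. We now give two ways of making $t$ travel slowly.

### 4.1 Analytic problems in four variables

**Theorem 4.1.** *Fix the parameters of Algorithm I. There are positive constants $M$, $c_*$ and $\epsilon_0$ with the following properties.*

*(i) For each $\epsilon\in(0,\epsilon_0]$ there are a real analytic problem (1.1) with $n=4$, $m=6$, and a starting point, such that every exact run satisfies Assumptions 2.2 and*

$$R(x_k)>\epsilon\qquad\text{for all }k\le c_*\epsilon^{-4}.$$

*The derivatives of $f$ and $g$ of each order are bounded on $X$, independently of $\epsilon$.*

*(ii) There is a single problem of this kind on which every exact run satisfies Assumptions 2.2 and*

$$R(x_k)\ge\frac{c_*}{k^{1/4}\ln k}\qquad\text{for all }k\ge2 .$$

The problem is

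$$\min F(t,y)\quad\text{subject to}\quad-y\le0,\quad r(t)-ae\le0. \tag{4.1}$$

The last three constraints are never active, but the merit function charges for their linearization error. In this subsection $s$, $S$, $c$ and $\lambda$ refer to these three constraints only. We prove the theorem after two lemmas.

**Lemma 4.2.** *For large $a$, every exact run on (4.1) has*

$$\nu=\nu_{-1},\qquad y\le10e,\qquad(a-1)e\le s\le2ae,\qquad\|c\|=O(1),\qquad\sum_k\mathrm{vpred}_k=O(1).$$

*Each step satisfies*

$$\|(v_t,S^{-1}v_s)\|=O(\mathrm{vpred}/a), \tag{4.2}$$

*and either* (A) $\mathrm{vpred}=\|c\|$, *or* (B) $\Delta=O(\mathrm{vpred}/a)$.

**Proof.** Define

$$\Phi=F-\mu\sum_i\ln\frac{y_i}{20}-\mu\sum_i\ln\frac{s_i}{6a}+\nu_{-1}\|c\|.$$

We show inductively that $\Phi\le17$, $y\le20e$, $s\le6ae$ and $\nu=\nu_{-1}$. Initially $\Phi\le\frac32+3\ln20+3\ln7<17$.

Under the induction hypothesis both logarithmic terms are nonnegative, so

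$$\tfrac12\|y-\sigma b\|^2+\nu_{-1}\|c\|\le18 .$$

For large $a$ it follows that $y\le10e$ and $\|c\|<a-1$. Since $s=ae-r+c$ and $c\ge0$, we get $(a-1)e\le s\le2ae$. Both multiplier estimates satisfy

$$\|\lambda\|=O\big((\mu+|F_t|)/a\big). \tag{4.3}$$

For the least squares estimate, note that its defining problem separates from the bounds. Comparison with $\lambda=0$ then gives $\|S\lambda-\mu e\|\le|F_t|+\sqrt3\mu$, which implies (4.3).

Consider any trial radius, and the candidate $v_t=0$, $v_s=-c$ in (2.1). If the candidate is feasible, then (A) holds, and the least norm rule gives $\|(v_t,S^{-1}v_s)\|\le\|c\|/(a-1)$.

If it is not feasible, then $\xi\Delta/\tilde\delta<\|S^{-1}c\|<1$, so $\tilde\delta=\beta$. Scaling the candidate back to the boundary gives $\mathrm{vpred}\ge(a-1)\xi\Delta/\beta$. This proves (B), and (4.2) holds in this case too.

By (4.2) and (4.3), $q(v)=O(\mathrm{vpred}/a)$. For large $a$, (2.3) therefore gives $\mathrm{pred}\ge\rho\nu_{-1}\mathrm{vpred}$, and $\nu$ is not increased.

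After an accepted step, $y^+\le2y\le20e$ and $s^+\le6ae$. A reduction of $\mu$ at the new point thus cannot increase $\Phi$, and

$$\Phi_{k+1}\le\Phi_k-\eta\,\mathrm{pred}_k.$$

This completes the induction. Since $\Phi\ge-1$, we have $\sum\mathrm{pred}_k\le18/\eta$, and hence $\sum\mathrm{vpred}_k=O(1)$. □

**Lemma 4.3.** *For large $a$, every exact run on (4.1) satisfies $\sum_k(t_{k+1}-t_k)^2=O(1)$. Consequently $|t_k|=O(\sqrt k)$.*

**Proof.** The linearization error of the constraints is

$$r(t+d_t)-r(t)-d_tr'(t)=(\cos d_t-1)\,r(t)+(\sin d_t-d_t)\,r'(t).$$

The right side is a phase shift of $r(t)$, multiplied by

$$\big((1-\cos d_t)^2+(d_t-\sin d_t)^2\big)^{1/2}.$$

This factor is at least a positive constant times $\min(d_t^2,|d_t|)$. One component of the error is at least half of the factor.

In case (A) the linearized residual is zero. Hence (2.4) gives $\min(d_t^2,|d_t|)=O(\|c^+\|)$. Since $\|c^+\|=O(1)$, there is a constant $C$ such that

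$$d_t^2\le C\|c^+\|=C\big(\|c^+\|-\|c\|+\mathrm{vpred}\big).$$

In case (B), both $d_t$ and $d_s$ are $O(\mathrm{vpred})$. Since $c\ge0$, (2.4) gives $\|c^+-c\|=O(\mathrm{vpred})$.

In both cases, then,

$$d_t^2\le C\big(\|c^+\|-\|c\|\big)+O(\mathrm{vpred}).$$

We sum over the steps and apply Lemma 4.2. The bound on $t_k$ follows from the Cauchy–Schwarz inequality. □

**Proof of Theorem 4.1.** We verify Conditions 3.1 with $E_k=d_t^2+\mathrm{vpred}_k$. Summability and part (a) follow from the two lemmas.

Suppose that $Y$ and $\bar\mu$ are bounded. Since $h_s=-r'h_t$, stationarity of (2.2) in $h_t$ reads

$$F_t+B_{tt}d_t+F_{ty}^\top d_y+\mu\,r'^\top S^{-1}(e-S^{-1}d_s)+\omega\big(1+\delta^2\|S^{-1}r'\|^2\big)h_t=0 .$$

By (3.3), (4.3) and $|d_y|\le y$, the first four terms sum to $-a\sigma^2+O(\sigma^2)$. For large $a$ we conclude that $\omega>0$, $h_t>0$, and

$$p=\beta^2\big(\delta^{-2}+\|S^{-1}r'\|^2\big)\,h_t\,\big(1+O(1/a)\big). \tag{4.4}$$

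Here $\|S^{-1}r'\|=O(1/a)$. Thus $p=O(h_t)=O(1)$.

If $\delta=\beta$, then (4.4) and (4.2) give $d_t=h_t+v_t=p+O(p/a+E_k)$.

If $\delta=\Delta>\beta$, we divide the square of the active trust region constraint by $\delta^2$ and obtain

$$(1-\xi)^2\le\big(\delta^{-2}+\|S^{-1}r'\|^2\big)h_t^2+\sum_i(1+y_i^2/\delta^2)u_i^2 .$$

By (3.4), $u_i=O(1/\Lambda)=O(h_t)$. Hence $h_t$ is bounded away from zero, and $h_t=O(h_t^2)=O(E_k)$. Both $p$ and $d_t$ are then $O(E_k)$.

In either case $d_t^2\le E_k$, so part (b) holds. We now fix $a$. Proposition 3.2 and Lemma 4.3 give

$$R(x_k)>\sigma(t_k)/10,\qquad|t_k|=O(\sqrt k).$$

For (i), take $\sigma=\sigma_1$ with $\bar\sigma=20\epsilon$. Then $\sigma(t_k)>10\epsilon$ as long as $\pi a\bar\sigma^2|t_k|\le1$, and this holds for $k\le c_*\epsilon^{-4}$. For (ii), take $\sigma=\sigma_2$.

It remains to check Assumptions 2.2. The set $X=\{\|y\|_\infty<21\}$ contains all trial points. On it $F\ge-1$, and the derivatives of each order are bounded independently of $\bar\sigma$. Lemma 4.2 and (4.3) bound the slacks and $B_k$. Finally, the matrix $A^\top A+S^2$ for all six constraints is block diagonal, with blocks $I+\operatorname{diag}(y)^2$ and $r'r'^\top+S^2$. Its eigenvalues are at least 1. □

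The infimum in (4.1) is not attained, but this is inessential in part (i) if $C^\infty$ data suffice. Add to $F$ a smooth nonnegative function of $t$ that vanishes for $\pi a\bar\sigma^2|t|\le2$ and eventually grows linearly. The new problem has compact level sets. From a point in that range, a step accepted for the new problem is also accepted for (4.1), so the lower bound persists.

### 4.2 Problems with simple bounds

The preceding example relies on the Maratos effect, so one might try to cure it by second order corrections. In the next example the constraints are linear and such corrections vanish.

**Theorem 4.4.** *Fix the parameters of Algorithm I and $\alpha\in(0,1]$. There are positive constants $M$, $c_*$ and $\epsilon_0$ such that, for each $\epsilon\in(0,\epsilon_0]$, there are a smooth problem and a starting point with the following properties. The only constraints are three nonnegativity bounds, the dimension depends on $\epsilon$, and $\nabla^2f$ is $\alpha$-Hölder on $X$ with constant $M$. Every exact run satisfies Assumptions 2.2 and*

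$$R(x_k)>\epsilon\qquad\text{for all }k\le c_*\,\epsilon^{-2(2+\alpha)/(1+\alpha)}.$$

**Proof.** Take $\sigma=\sigma_1$ with $\bar\sigma=20\epsilon$, and put

$$\varrho=(a\bar\sigma)^{2/(1+\alpha)},\qquad\kappa=\varrho^\alpha,\qquad N=\lfloor1/(\kappa\varrho^2)\rfloor .$$

Then $\kappa\varrho=a^2\bar\sigma^2$ and $a\bar\sigma\le\kappa\le1$, and $N$ has the order stated in the theorem. Choose distinct numbers $\kappa_1,\dots,\kappa_N$ in $[\kappa,2\kappa]$. The problem is

$$\min\ F(t,y)+\sum_{j=1}^N\kappa_j\varrho^2\big(1+\cos(w_j/\varrho)\big)\quad\text{subject to}\quad y\ge0, \tag{4.5}$$

and the starting point is $(t,y,w)=(0,e,0)$.

The sum in (4.5) lies in $[0,4]$. Its gradient has norm at most $2\kappa\varrho\sqrt N\le2$. Its Hessian is diagonal, has norm at most 2, and changes between $w$ and $w'$ by at most

$$2\kappa\min(2,\|w-w'\|/\varrho)\le4\|w-w'\|^\alpha.$$

Throughout the run $c=0$ and $v=0$. The function $\Phi=f-\mu\sum\ln(y_i/20)$ is initially below 17. As in Lemma 4.2, it follows that $y\le10e$ and $\sum\mathrm{pred}_k\le18/\eta$. The Hölder condition and Assumptions 2.2 therefore hold on $X=\{\|y\|_\infty<21\}$.

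We next show that $\omega\ge\kappa$ in each of the first $N$ steps. If $w_j=0$, the optimality conditions for (2.2) give

$$\omega\ge\kappa_j,\qquad(\omega-\kappa_j)(d_w)_j=0 .$$

The $\kappa_j$ are distinct, so at most one zero component of $w$ becomes nonzero in a step. At the start of each of the first $N$ steps some component is still zero, which proves the claim.

By (2.5), these steps satisfy $\mathrm{pred}\ge\kappa\Delta^2/2\ge\kappa d_t^2/2$. Hence, for $k\le N$,

$$|t_k|=O\big(\sqrt{N/\kappa}\big)=O\big(1/(a^2\bar\sigma^2)\big).$$

For large $a$ this gives $\pi a\bar\sigma^2|t_k|\le1$, and so $\sigma(t_k)>10\epsilon$.

It remains to verify Conditions 3.1 for these steps, with $E_k=\mathrm{pred}_k$. Stationarity in $d_t$ reads

$$(\omega+F_{tt})d_t=-F_t-F_{ty}^\top d_y .$$

Since $\omega\ge a\sigma$, we have $d_t=O(1/a)$, which proves part (a). If $Y$ and $\bar\mu$ are bounded, then (3.3) gives $\omega d_t=a\sigma^2(1+O(1/a))$. Equivalently,

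$$p=(\beta/\delta)^2\,d_t\,\big(1+O(1/a)\big).$$

When $\delta=\beta$, this yields $d_t=p+O(p/a)$ and $d_t^2=O(p/a)$. When $\delta=\Delta>\beta$, we have

$$0<d_t\le2a\bar\sigma^2/\kappa\le2\kappa\le4\,\mathrm{pred}/\beta^2,$$

so $p$, $d_t$ and $d_t^2$ are all $O(E_k)$. Part (b) holds in both cases, and Proposition 3.2 completes the proof. □

## 5 Overall Algorithm and Upper Bounds

We now show that the exponents of §4 are sharp, and that a different weight $\beta$ improves on them. Define

$$\theta=\min_\lambda\big\|\big(\nabla f+A\lambda,\ (S\lambda-\mu e)/\beta\big)\big\|,\qquad\vartheta=\mu/\beta .$$

**Algorithm II.** Either keep $\beta$ constant, or set $\beta=\sqrt\mu$ throughout. Start with $\mu=1$, any $s_0>0$ and any $\Delta_0\in(0,\Delta_{\max}]$, and repeat the following steps.

1. While $\max(\theta,\|c\|)\le\vartheta$, halve $\mu$.
2. Perform one iteration of Algorithm I with a symmetric matrix $B$, keeping $\nu$ from the previous iteration. Multiply $\Delta$ by a fixed factor in $(0,1)$ after each rejection. After acceptance, choose the next radius in $[\Delta,\Delta_{\max}]$.

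The test in step 1 differs from that of [2, §5]. For $\beta=1$ it is of the kind used by Byrd, Hribar and Nocedal [3].

In this section $C$ and $c_*$ denote positive constants that may change from line to line. They depend on $M$, $m$ and the fixed parameters of the algorithm, but not on $n$, $\mu$ or $\epsilon$.

**Theorem 5.1.** *Suppose that Assumptions 2.2 hold for Algorithm II, and let $\epsilon\in(0,1]$. Then $R(x_k)\le\epsilon$ for some*

*(i) $k\le C\epsilon^{-4}$, if $\beta$ is constant;*

*(ii) $k\le C\epsilon^{-2}$, if $\beta=\sqrt\mu$.*

The proof follows the estimates of [2, §§3–4], keeping track of $\mu$ and $\beta$. For both choices of the weight, $\mu\le C\beta^2$ and $\beta\le C$. We use the norm

$$\|d\|_\beta=\|(d_x,\beta S^{-1}d_s)\|.$$

In the variables $(d_x,\beta S^{-1}d_s)$, the model $q$ has gradient $(\nabla f,-\mu e/\beta)$ at zero and Hessian $\operatorname{diag}(B,\mu\beta^{-2}I)$. Both are bounded by $C$. The number $\theta$ is the norm of the projection of this gradient onto the null space of the linearized constraints.

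We will also use the following observation. If $\|S\lambda-\mu e\|\le\mu$, then $0\le s_i\lambda_i\le2\mu$, and hence

$$R(x)\le\max\big\{\|\nabla f+A\lambda\|,\ \sqrt{2\mu}+\|c\|\big\}. \tag{5.1}$$

**Lemma 5.2.** *Under the assumptions of Theorem 5.1, $\nu\le C$ and $\sum_k\mathrm{pred}_k\le C$. Every trial step satisfies*

$$\mathrm{pred}\ge c_*\,\vartheta\min(\Delta,\vartheta). \tag{5.2}$$

**Proof.** By Assumption 2.2(c), the least norm solution of $A^\top v_x+v_s=-c$ has $\|(v_x,S^{-1}v_s)\|\le M\|c\|$. If it is feasible for (2.1), it is the vertical step. Otherwise, scaling it back to the boundary shows that $\mathrm{vpred}\ge c_*\Delta$. In both cases

$$\mathrm{vpred}\ge c_*\min(\Delta,\|c\|),\qquad\|v\|_\beta\le C\,\mathrm{vpred}\le C\|c\|. \tag{5.3}$$

It follows that $q(v)\le C\,\mathrm{vpred}$. By (2.3), $\nu$ is not increased once it exceeds a constant, so $\nu\le C$. Moreover $\mathrm{pred}\ge\rho\nu_{-1}\mathrm{vpred}$ and $\mathrm{hpred}\le\mathrm{pred}+C\,\mathrm{vpred}$. Therefore

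$$\mathrm{pred}\ge c_*(\mathrm{vpred}+\mathrm{hpred}). \tag{5.4}$$

Consider the quantity

$$\frac1\nu\Big(f-f(x_0)+M-\mu\sum_i\ln\frac{s_i}M\Big)+\|c\|.$$

The expression in parentheses is nonnegative at each iterate. The whole quantity is initially at most $C$, and it does not increase when $\nu$ is raised or $\mu$ is reduced. Each accepted step reduces it by at least $\eta\,\mathrm{pred}/\nu$. Thus $\sum\mathrm{pred}_k\le C$.

At a trial step, $\max(\theta,\|c\|)>\vartheta$. Let $c_1\in(0,1)$ be a small constant. If $\|c\|>c_1\vartheta$, then (5.2) follows from (5.3), (5.4) and $\vartheta\le C$.

Otherwise $\theta>\vartheta$, and the projected gradient of $q$ at $v$ has norm at least $\theta-C\|v\|_\beta\ge\vartheta/2$. The region in (2.2) contains every null space vector with $\|h\|_\beta\le(1-\xi)\min(\Delta,\beta)$. A steepest descent step in that ball gives

$$\mathrm{hpred}\ge c_*\vartheta\min(\Delta,\beta,\vartheta).$$

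Since $\vartheta\le C\beta$, this and (5.4) prove (5.2). □

**Proof of Theorem 5.1.** We have $\|d\|_\beta\le2\Delta$. If $\Delta\le\tau\beta/2$, then $d_s\ge-\tau s$, and Taylor's theorem shows that the actual and predicted reductions differ by at most

$$C\big(\|d_x\|^2+\mu\|S^{-1}d_s\|^2\big)\le C\Delta^2 .$$

By (5.2), every trial step with $\Delta$ below a small constant multiple of $\vartheta$ is accepted. Since $\vartheta$ never increases, all radii satisfy $\Delta\ge c_*\vartheta$. Every accepted step therefore has $\mathrm{pred}\ge c_*\vartheta^2$.

By Lemma 5.2, the test in step 1 is passed for a given $\mu$ after at most $C\vartheta^{-2}=C\beta^2/\mu^2$ steps in total. At that iterate, (5.1) and $\vartheta\le C\sqrt\mu$ give $R\le C\sqrt\mu$. Taking $\mu$ of order $\epsilon^2$ proves both statements. □

The exponent in Theorem 4.4 is attained by a fixed radius, by an argument of the type used in [8].

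**Theorem 5.3.** *Let $\beta$ be constant, let $g$ be affine, and let $s_0=-g(x_0)>0$. Suppose that Assumptions 2.2 hold along exact runs and that $\nabla^2f$ is $\alpha$-Hölder on $X$ with constant $M$, where $\alpha\in(0,1]$. For each $\epsilon\in(0,1]$, there is an exact run with constant $\mu$ and $\Delta$ that reaches $R\le\epsilon$ within $C\epsilon^{-2(2+\alpha)/(1+\alpha)}$ steps.*

**Proof.** Take $\Delta=c_1\mu^{1/(1+\alpha)}$, with $c_1\le\min(1,\tau\beta)$ small. Then $v=0$, $\delta=\beta$ and $d_s\ge-\tau s$. The actual and predicted reductions differ by at most $C_1\Delta^{2+\alpha}$, for a constant $C_1\ge1$ independent of $c_1$. Put $L=2C_1/(1-\eta)$.

If $\omega\ge L\Delta^\alpha$, then by (2.5) the step is accepted and $\mathrm{pred}\ge\Delta^{2+\alpha}$. The barrier function can decrease by at most $C$ in total, so there are at most $C\Delta^{-(2+\alpha)}$ such steps.

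Suppose that $\omega<L\Delta^\alpha$. The optimality conditions of (2.2) provide a vector $\lambda$ with

$$\nabla f+A\lambda=-(B+\omega I)d_x,\qquad S\lambda-\mu e=-(\mu+\omega\beta^2)S^{-1}d_s .$$

The first vector has norm at most $C\Delta\le C\sqrt\mu$. The second has norm at most $\mu\Delta/\beta+L\beta\Delta^{1+\alpha}$, which is at most $\mu$ if $c_1$ is small. By (5.1), the current iterate has $R\le C\sqrt\mu$. We conclude by taking $\mu$ to be a small multiple of $\epsilon^2$. □

## 6 Final Remarks

With a constant weight $\beta$, exact Hessians and exact subproblem solutions, the best worst-case bound that can accompany the convergence theory of [2] is of order $\epsilon^{-4}$ in the natural residual. Additional smoothness, a dimension as small as four, and optimal choices of the radii and of the nonincreasing barrier parameters do not lower the exponent. Setting $\beta=\sqrt\mu$ lowers it to 2 without changing the form of the subproblems. This gives a quantitative reason for the separate treatment of variables and slacks suggested in [2].

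The lower bounds are proved for the Euclidean norm, the primal barrier Hessian and exact subproblem solutions. They do not cover primal-dual Hessians, quasi-Newton matrices, truncated conjugate gradient steps or nonmonotone acceptance rules. Theorem 4.1 also does not cover second order corrections, whereas Theorem 4.4 is unaffected by them. We leave open whether another shape of trust region attains $O(\epsilon^{-3/2})$ in the residual (1.4) when the Hessians are Lipschitz continuous.

## References

[1] W. Bian, X. Chen, and Y. Ye (2015). "Complexity analysis of interior point algorithms for non-Lipschitz and nonconvex minimization". *Mathematical Programming*, Vol. 149, pp. 301–327.

[2] R.H. Byrd, J.C. Gilbert, and J. Nocedal (1996). "A trust region method based on interior point techniques for nonlinear programming". INRIA Research Report 2896. A revised version appeared in *Mathematical Programming*, Vol. 89 (2000), pp. 149–185. Our statements refer to the report.

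[3] R.H. Byrd, M.E. Hribar, and J. Nocedal (1999). "An interior point algorithm for large-scale nonlinear programming". *SIAM Journal on Optimization*, Vol. 9, pp. 877–900.

[4] Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford (2020). "Lower bounds for finding stationary points I". *Mathematical Programming*, Vol. 184, pp. 71–120.

[5] C. Cartis, N.I.M. Gould, and Ph.L. Toint (2010). "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems". *SIAM Journal on Optimization*, Vol. 20, pp. 2833–2852.

[6] C. Cartis, N.I.M. Gould, and Ph.L. Toint (2012). "Complexity bounds for second-order optimality in unconstrained optimization". *Journal of Complexity*, Vol. 28, pp. 93–108.

[7] A.R. Conn, N.I.M. Gould, D. Orban, and Ph.L. Toint (2000). "A primal-dual trust-region algorithm for non-convex nonlinear programming". *Mathematical Programming*, Vol. 87, pp. 215–249.

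[8] G. Haeser, H. Liu, and Y. Ye (2019). "Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary". *Mathematical Programming*, Vol. 178, pp. 263–299.

[9] O. Hinder and Y. Ye (2018). "Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints". arXiv:1807.00404.

[10] N. Maratos (1978). "Exact penalty function algorithms for finite dimensional and control optimization problems". Ph.D. thesis, University of London.

[11] J.J. Moré and D.C. Sorensen (1983). "Computing a trust region step". *SIAM Journal on Scientific and Statistical Computing*, Vol. 4, pp. 553–572.

[12] M. O'Neill and S.J. Wright (2019). "A log-barrier Newton-CG method for bound constrained optimization with complexity guarantees". arXiv:1904.03563.

[13] J.A. Sanders, F. Verhulst, and J. Murdock (2007). *Averaging Methods in Nonlinear Dynamical Systems* (second edition). Springer.

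[14] Y. Su, C. Zhang, P. Huang, T. Li, and Y. Ye (2026). "Scalable first-order interior point trust region algorithms for linearly constrained optimization". arXiv:2604.24488.

[15] A. Wächter and L.T. Biegler (2000). "Failure of global convergence for a class of interior point methods for nonlinear programming". *Mathematical Programming*, Vol. 88, pp. 565–574.

[16] Y. Xie and S.J. Wright (2021). "Complexity of a projected Newton-CG method for optimization with bounds". arXiv:2103.15989.

[17] "The price of adaptivity for trust region methods in nonconvex optimization" (2026). arXiv:2612.08428.

[18] "LUR framework: Solving nonconvex inequality-constrained problems with unconstrained algorithms at their optimal rates" (2026). arXiv:2612.12556.
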